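\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{\bf The Price of an Unknown Control Matrix in\\ Disturbance Observer-based Safety-critical Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work quantifies the conservativeness that an unknown control matrix forces on every deterministic causal controller. We consider one barrier function of relative degree one and $m$ unconstrained inputs. The input direction is unknown, has magnitude in a known positive range, and drifts at relative rate at most $\omega$. A bounded disturbance drifts on the same time scale. For a short enough sampling period $\delta$ and known delay $\tau$, we bound the least steady-state safety margin from both sides. When the margin for a known control matrix is small and is set by noise or sampling, ignorance costs only a constant factor if and only if $\omega\delta m\log m=O(1)$ and $(\omega\tau)^2m=O(\log\frac{1}{\omega\delta m})$. Without delay, for noise $O(1/m)$, fixed $\theta=\omega\delta m<\pi/2$ and $m\to\infty$, the factor is $m^{\theta/\pi+o(1)}$. For $\theta>\pi/2$ the margin does not tend to zero. The upper bounds are achieved by a disturbance observer with adaptive probing.
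\end{abstract}

\section{Introduction}

A useful safety-critical controller must let the system operate close to its constraints. Control barrier functions (CBFs) achieve this with an accurate model \cite{ames}, and their robust versions pay for model errors by keeping a distance from the boundary \cite{jankovic}. Disturbance observers shrink that distance. Building on \cite{dasmurray}, Alan, Molnar, Da\c{s}, Ames and Orosz \cite{alan} estimate the scalar effect of the disturbance on the CBF. They prove safety with a robustness term inversely proportional to the observer gain, and they show that an input delay limits this gain. Their controller needs the control matrix, and they leave uncertainty in that matrix open.

Several sufficient conditions for safety under such uncertainty are known. Sector-bounded input uncertainty is treated in \cite{buch}, where a single input must work for all admissible plants. The estimator of \cite{dasburdick} covers input-dependent errors, given a nominal control matrix and a bound on the rate of the lumped error. Delays are handled by prediction in \cite{kiss}. Closest to our setting, \cite{capone} obtains safety with high probability for unknown time-invariant dynamics, by exploring at a high enough sampling rate. Safe learning has also been studied through sample complexity \cite{shang} and regret lower bounds \cite{saligrama}. These results do not say how close to the boundary the best controller can operate. We address this question over all causal controllers, in the spirit of the feedback limits of Xie and Guo \cite{xieguo}.

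We take one CBF of relative degree one, $m$ unconstrained inputs, sampling period $\delta$, known delay $\tau$ and sensor noise bounded by $\nu$. The input direction is arbitrary, with magnitude in a known positive range. Units are chosen so that the disturbance bound and the drift rates equal one. Put $\eps=\nu+\delta^2$ and $\theta=m\delta$. With a known constant direction, the least steady-state margin has order $\tau^2+\eps$. For small $\tau+\theta$, we show that with an unknown direction the least margin of a deterministic controller has order
\begin{equation}\label{eq:intro}
\tau^2+\eps\Big(m^{\Theta(\theta)}+\tau\sqrt{m/\log(1/\theta)}\Big),
\end{equation}
with the lower bound capped at a constant. Without delay, and for $\nu=O(1/m)$, we find the exact exponent as $m\to\infty$. It equals $\theta/\pi$ for every fixed $\theta<\pi/2$. Beyond $\pi/2$ the margin stays bounded away from zero.

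The source of these laws is that the input direction must be probed, and the probes must be safe too. A typical input has effectiveness $m^{-1/2}$, so a readable probe has size $\eps\sqrt m$. An input of effectiveness one would turn that probe into a large excursion. A probe can therefore grow only as far as earlier readings certify it. Sampling limits the number of such steps, and delay makes each certificate stale. The sampling limit is proved with a determinant argument, which adapts Morgenstern's lower bound for the fast Fourier transform \cite{morgenstern}.

Section~\ref{sec:pre} defines the margin. Section~\ref{sec:dob} constructs the observer and two probing rules. Section~\ref{sec:main} states the theorems and proves the lower bounds. Section~\ref{sec:disc} examines the assumptions, and Section~\ref{sec:conc} summarizes.

\section{Preliminaries}\label{sec:pre}

Let $\dot x=f(x,t)+g(x,t)u$ with $u\in\R^m$, and let the safe set be $\{x\mid h(x)\ge0\}$ with $h$ continuously differentiable. Along a solution:
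\begin{equation}\label{eq:sys}
\dot h=a(t)^\top u+b(t),\qquad a\triangleq(L_gh)^\top,\quad b\triangleq L_fh .
\end{equation}
The controller knows neither $a$ nor $b$. We write $|\cdot|$ for the Euclidean norm and $\be_i$ for the coordinate vectors.

\begin{assumption}\label{ass}
The signals $a$ and $b$ are Lipschitz in $t$. For known constants $a_{\min},B,\omega>0$ and $\kappa\ge1$, they satisfy, almost everywhere:
\[
a_{\min}\le|a|\le\kappa a_{\min},\qquad|\dot a|\le\omega|a|,\qquad|b|\le B,\qquad|\dot b|\le\omega B .
\]
\end{assumption}

The last bound is the Lipschitz assumption of \cite{alan}. We measure time in units of $1/\omega$, $h$ in units of $B/\omega$ and $u$ in units of $B/a_{\min}$. Hence $\omega=B=a_{\min}=1$ unless original units are mentioned.

\begin{example}\label{ex:1}
A planar vehicle in a current $b$ is commanded by its body-frame velocity, and it measures only its distance $h$ to a wall. Then $\dot h=u_1\cos\psi-u_2\sin\psi+b$, where the heading $\psi$ is unknown and $|\dot\psi|\le\omega$. No input increases $h$ for all headings, so a worst-case CBF condition is infeasible at the wall. More generally, all signals allowed by Assumption~\ref{ass} occur in the scalar plant $\dot x=a(t)^\top u+b(t)$ with $h(x)=x$.
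\end{example}

The input equals $u_k$ on the \emph{slot} $[k\delta,(k+1)\delta)$. The measurements are $y_k=h(k\delta)+\nu_k$ with $|\nu_k|\le\nu$. The delay is $\tau=d\delta$ with a known integer $d\ge0$. A \emph{controller} is any sequence of maps $(y_0,\dots,y_{k-d})\mapsto u_k$, with $u_k$ fixed in advance for $k<d$. Signals $a,b,\nu_k$ that obey the stated bounds are \emph{admissible}.

A controller \emph{attains the margin} $\sigma$ if there are $h_0$ and $T_0$ such that, from $h(0)=h_0$ and for all admissible signals:
\begin{equation}\label{eq:margin}
h(t)\ge0\quad\forall t\ge0,\qquad h(t)\le\sigma\quad\forall t\ge T_0 .
\end{equation}
Thus the system is always safe, and after a transient it stays within $\sigma$ of the boundary. The \emph{least margin} $\sigma^*$ is the infimum of the attainable margins. Throughout:
\[
\eps\triangleq\nu+\delta^2,\qquad\theta\triangleq m\delta,\qquad\sigma_0\triangleq2\nu+(\tau+\delta)^2 .
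\]

\begin{lemma}\label{lem:base}
If $\tau+\delta\le1$, then every attainable margin is at least $\sigma_0$, even when $a$ is constant and known.
\end{lemma}
\begin{proof}
Take a large sampling instant $T\ge T_0$. Choose an admissible $\beta\ge0$ with $\int_0^T\beta=\nu$ and $\beta(t)=t-T$ on $[T,T+\tau+\delta]$. Consider the two runs with $b=\pm\beta$ and with $\nu_k=\mp\int_0^{k\delta}\beta$ for $k\delta\le T$. Their measurements agree through time $T$, so their inputs agree until $T+\tau+\delta$. At that time their values of $h$ differ by $\sigma_0$.
\end{proof}

We will often split the coordinates of $a$ into groups $a_{[1]},a_{[2]},\dots$. For any interval $I$, Minkowski's integral inequality gives:
\begin{equation}\label{eq:osc}
\Big(\sum_i\Big(\int_I|\dot a_{[i]}|\Big)^2\Big)^{1/2}\le\int_I|\dot a|\le\kappa|I| .
\end{equation}

\section{Disturbance Observer}\label{sec:dob}

We divide time into \emph{cells} of $r+2$ slots. In each cell a constant main input $\bar u$ and $r$ \emph{probes} $w_1,\dots,w_r\in\R^m$ are applied in the order:
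\[
\bar u,\quad\bar u+\tfrac N\delta w_1,\quad\dots,\quad\bar u+\tfrac N\delta w_r,\quad\bar u-\tfrac N\delta(w_1+\dots+w_r),
\]
where $N>0$ is a scale. The \emph{reading} of $w_i$ is the increment of $y$ over its slot, minus the increment over the first slot of the cell, divided by $N$. It becomes available $\tau$ after its slot ends. By the mean value theorem, it equals $a(s)^\top w_i$ for some $s$ in that slot, up to an error of at most:
\begin{equation}\label{eq:read}
\big(4\nu+r\delta^2(1+\kappa|\bar u|)\big)/N .
\end{equation}
A reading is \emph{accurate} if its error is at most one.

A \emph{probing rule} with parameters $(r,L,A,P)$, $L\ge1$, chooses the probes and a piecewise continuous vector $\bar z(t)$ from the available readings. For every admissible $a$, and for as long as the readings it has received are accurate, it must satisfy:
\begin{itemize}
\item[(P1)] Each probe has $|w|\le A$, and $|a(t)^\top w|\le P$ throughout its cell.
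\item[(P2)] For $t\ge L$, we have $|\bar z(t)|\le L$ and $a(t')^\top\bar z(t)\ge1/L$ for all $t'\in[t,t+1/L]$.
\end{itemize}
A scalar observer that acts along $\bar z$ turns any such rule into a safe controller.

\begin{lemma}\label{lem:dob}
There are $c,C>0$, depending only on $\kappa,r,L$, with the following property. If a probing rule has $P\ge1+(\tau+\delta)A$ and $\tau+\delta P\le c$, then some controller attains the margin $C(\tau^2+\eps P)$. It keeps $|u|$ and $h$ below $C(1+\eps(A+P)/\delta)$.
\end{lemma}
\begin{proof}
Let $N\ge\eps$. Implied constants depend only on $\kappa,r,L$. We first assume that past readings are accurate, and we verify this at the end.

\emph{The controller.} A \emph{frame} is the smallest positive even number of cells whose total length $\Delta$ is at least $2\tau$. Thus $\delta\le\Delta=O(\tau+\delta)$. Let $t_0$ be the first frame boundary after $L+1$, and put $t_j=t_0+j\Delta$. For $t\ge t_0$, the average $z(t)=L\int_{t-1/L}^t\bar z$ is $2L^2$-Lipschitz and has $|z|\le L$. By (P2), the gains $c_j=a(t_j)^\top z(t_j)$ lie in $[1/L,\kappa L]$, and $c_{j+1}-c_j=O(\Delta)$.

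Let $\varrho$ be a reference with $|\dot\varrho|,|\ddot\varrho|\le1$ that starts at $t_0$ from the measured value of $h$. Put $e=h-\varrho$, and let $\hat e$ be its measured value. Use $\bar u=0$ before $t_0$ and $\bar u=\lambda_jz(t_j)$ on $[t_j,t_{j+1})$, where $\lambda_0=0$ and:
\begin{equation}\label{eq:obs}
\lambda_{j+1}=\lambda_j-\frac{\hat s_j+\gamma\hat e(t_j)}{\kappa L\Delta},\qquad
\hat s_j=2\big(\hat e(t_j+\Delta/2)-\hat e(t_j)\big),\qquad\gamma=\frac1{4\kappa L^2}.
\end{equation}
This is causal because $\Delta/2\ge\tau$.

\emph{The error dynamics.} The last slot of a cell cancels the probes up to the drift of $a$. Hence the probes of a complete cell change $h$ by $O(NA\delta)$. By (P1), those of an incomplete cell change it by $O(NP)$. Their total effect at any time within a frame is therefore $O(NP)$. Define:
\[
e_j=e(t_j),\qquad s_j=\Delta\big(c_j\lambda_j+b(t_j)-\dot\varrho(t_j)\big),\qquad E_j=NP+\Delta^2(1+|\lambda_j|).
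\]
On frame $j$ we have $e(t)=e_j+s_j(t-t_j)/\Delta+O(E_j)$, so $\hat s_j=s_j+O(E_j)$. Put $q_j=s_j+\gamma e_j$ and $g_j=c_{j+1}/(\kappa L)\in[4\gamma,1]$. Then \eqref{eq:obs} gives $s_{j+1}=s_j-g_jq_j+O(E_j)$, and thus:
\[
e_{j+1}=(1-\gamma)e_j+q_j+O(E_j),\qquad
q_{j+1}=(1-g_j+\gamma)q_j-\gamma^2e_j+O(E_j).
\]
Consequently $V_j=|q_j|+2\gamma|e_j|$ satisfies $V_{j+1}\le(1-\gamma/2)V_j+O(E_j)$. Since $\Delta|\lambda_j|\le L(V_j+2\Delta)$, we have $E_j=O(NP+\Delta^2+\Delta V_j)$. For small $c$, the last term is absorbed by the contraction. With $V_0=O(\Delta+\nu)$ we obtain:
\begin{equation}\label{eq:V}
V_j=O\big(\Delta(1-\gamma/4)^j+NP+\Delta^2\big),\qquad|\lambda_j|=O(1+NP/\Delta).
\end{equation}
The first bound also holds for $|e(t)|$ on frame $j$.

\emph{Accuracy.} By \eqref{eq:V}, the error \eqref{eq:read} is at most $C_1(\eps/N+\delta P)$, with $C_1\ge1$ independent of $N$. Take $N=2C_1\eps$ and $c\le1/(2C_1)$. The bound on $\lambda_j$ uses only readings from before $t_j$, so all readings are accurate by induction.

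\emph{Safety.} After a fixed number of frames, \eqref{eq:V} gives $|e|\le S$ for some $S=O(NP+\Delta^2)$. Keep $\varrho$ constant until then, and afterwards lower it monotonically to $S$. Before $t_0$ we have $|h-h_0|=O(1+NP/\Delta)$. If $h_0$ is a large enough multiple of $1+NP/\Delta$, then $h\ge0$ always, and $h\le2S$ after a uniformly bounded time. The bounds on $|u|$ and $h$ follow from \eqref{eq:V} and (P1).
\end{proof}

\begin{remark}\label{rem:known}
When the controller of \cite{alan} enforces its barrier condition with equality, its observer integrates the residual of that condition. Law \eqref{eq:obs} is a sampled form of this mechanism, slowed down to tolerate the unknown gain $c_j$. For a known constant $a$, take $\bar z=a$, $A=0$ and $P=1$. Lemmas~\ref{lem:base} and~\ref{lem:dob} then show that the least margin has order $\sigma_0$ for small $\tau+\delta$. We therefore call $\sigma^*/\sigma_0$ the \emph{price} of the unknown control matrix.
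\end{remark}

Our first rule always uses the largest amplitude that the previous readings certify. It resembles the zooming quantizer of \cite{brockett}.

\begin{lemma}\label{lem:rule1}
There are $c,C>0$, depending only on $\kappa$, such that for $\tau+\theta\le c$ there is a probing rule with $r=1$, $L=80\kappa$, $A\le C\sqrt m$ and:
\[
1+(\tau+\delta)A\le P\le C\Big(m^{C\theta}+\tau\sqrt{m/\log(1/\theta)}\Big).
\]
\end{lemma}
\begin{proof}
Implied constants depend only on $\kappa$. Put $\eta=1/(80\kappa)$ and $p=\min\{m,\lfloor\frac12\log_5(1/\theta)\rfloor\}$, which is positive for small $c$. Split the coordinates into $G=\lceil m/p\rceil$ groups of size at most $p$. With a constant $C_*$ chosen below, set:
\[
A=\sqrt G/\eta,\qquad\Gamma=\eta^{-1}\max\{m^{C_*\theta},\tau A\},\qquad
R=\Big\lceil\frac{\log(\kappa A)}{\log(\Gamma/2)}\Big\rceil,\qquad R'=\min\{R,p\}+1 .
\]
In each group, fix a $\frac12$-net of the unit sphere with at most $5^p$ elements. Every unit vector of the group has inner product at least $7/8$ with some element of the net.

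\emph{Jobs.} A job for one group maintains a number $Y$, initially $\kappa$. A \emph{stage} with a set $\mathcal V$ of unit vectors applies the probes $\ell v$, $v\in\mathcal V$, where $\ell=\min\{A,\Gamma/Y\}$. It divides the readings by $\ell$ to get estimates $x_v$, and it resets $Y$ to $\max_v|x_v|+1/\ell$. The job runs $R$ stages with the coordinate vectors of the group. It then replaces $Y$ by $\min\{\kappa,\sqrt p\,Y\}$ and runs $R'$ stages with the net. In total it uses at most $M=pR+5^pR'$ probes.

\emph{Schedule.} Let $J=\max\{1,\lceil\tau/(3M\delta)\rceil\}$, and use rounds of length $T=6JM\delta\le2\tau+6M\delta$. Each round starts $J$ new jobs, taking the groups cyclically. Every active job runs one stage in the first half of the round, which has room for $JM$ probes. All other probes are zero. Since $T/2\ge\tau$, the readings are available for the next round. At any time $t\ge W\triangleq(R+R'+\lceil G/J\rceil+1)T$, every group has a finished job that began after $t-W$.

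Put $\zeta=\theta(R+5^p)$, so that $GM\delta\le4\zeta$. Both $R$ and $A$ are $O(G)$, hence:
\[
W=O(R\tau+\zeta),\qquad TA=O(\tau A+\zeta).
\]
The first entry in the definition of $\Gamma$ gives $R\le O(1)+1/(C_*\theta)$. For $\tau>0$, the second gives $R\le2+\log(\kappa/\tau)$. Moreover $\theta5^p\le\sqrt\theta$. Choosing $C_*$ large and then $c$ small, we obtain $W\le\eta$ and $\zeta\le1$.

\emph{Property (P1).} Let $Y$ be the value with which a stage starts. Throughout its round, each of its vectors satisfies $|v^\top a(t)|\le Y+2\kappa T$. This is trivial if $Y=\kappa$. Otherwise it follows from the readings of the preceding round, together with \eqref{eq:osc} at the change to the net. Thus $|a^\top w|\le\Gamma+2\kappa TA$. Since $A=O(1+\sqrt{m/\log(1/\theta)})$ and $\delta A=O(1)$, we can choose $P$ as claimed.

\emph{Property (P2).} Fix $t\ge L$ and $t'\in[t,t+\eta]$. On $[t-\eta,t+\eta]$, let $\mu_i$ be the maximum of $|a_{[i]}|$ and let $o_i$ be the integral of $|\dot a_{[i]}|$. By \eqref{eq:osc}, $|o|\le2\eta\kappa$ and $|\mu|\le2\kappa$. Each stage of the last finished job of group $i$ satisfies:
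\[
Y_{\rm new}\le\mu_i+2/\ell\le\mu_i+2/A+(2/\Gamma)Y .
\]
After $j$ stages, therefore, $Y\le2\mu_i+4/A+(2/\Gamma)^jY_{\rm start}$. The coordinate stages end with $Y\le2\mu_i+5/A$. After $R'-1$ net stages we have $Y\le3\mu_i+7/A$, because $(2/\Gamma)^R\kappa\le1/A$ and $(2/\Gamma)^p\sqrt p\le1/2$. The last stage thus has $1/\ell\le3\eta\mu_i+2/A$, and its estimates satisfy:
\[
|x_v-v^\top a(t')|\le F_i\triangleq o_i+3\eta\mu_i+2/A,\qquad|F|\le10\eta\kappa=1/8 .
\]
Let $v_i$ maximize $|x_v|$ in that stage, and put $\bar z(t)=\sum_ix_{v_i}v_i$. The numbers $\xi_i=v_i^\top a(t')$ satisfy $|\xi_i|\ge\frac78|a_{[i]}(t')|-2F_i$, so $|\xi|\ge5/8$. It follows that $a(t')^\top\bar z(t)\ge|\xi|(|\xi|-|F|)\ge5/16$ and $|\bar z(t)|\le\kappa+1/8$.
\end{proof}

The exact exponent requires two more tools. The first spends a fractional number of probes per coordinate. The \emph{cost} of a linear combination is the sum of the absolute values of its coefficients.

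\begin{lemma}\label{lem:ladder}
Let $1\le p<q$ be integers, $\Lambda\ge1$ and $\Gamma=\Lambda^{p/q}$. There are $w_1,\dots,w_q\in\R^p$ of norm at most $2\Lambda$ such that:
\begin{itemize}
\item[(a)] each $w_j$ is a combination of $\be_1,\dots,\be_p,w_1,\dots,w_{j-1}$ of cost at most $(p+1)\Gamma$;
\item[(b)] each $\Lambda\be_i$ is a combination of $w_1,\dots,w_q$ of cost at most $p$.
\end{itemize}
\end{lemma}
\begin{proof}
For $j\ge1$, write $jp/q=i_j-1+f_j$ with $i_j$ an integer and $f_j\in(0,1]$. Put $i_0=1$ and $f_0=0$. We maintain the invariant that $\Lambda^{f_j}\be_{i_j}$ has cost at most $i_j$ in terms of $\be_1,\dots,\be_p,w_1,\dots,w_j$.

Let $i=i_{j-1}$ and $f=f_{j-1}$. If $i_j=i$, take $w_j=\Lambda^{f_j}\be_i=\Gamma\Lambda^f\be_i$. Both (a) and the invariant follow. Otherwise $i_j=i+1$, and we take $w_j=\Lambda\be_i+\Gamma\be_{i+1}$. Then (a) holds since $\Lambda^{1-f}\le\Gamma$, and the invariant holds since $\Lambda^{f_j}\be_{i+1}=\Lambda^{f-1}w_j-\Lambda^f\be_i$.

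Finally, $w_q=\Lambda\be_p$, and for each $i<p$ there is a $j$ with $\Lambda\be_i=w_j-(\Gamma/\Lambda)\Lambda\be_{i+1}$. Back substitution proves (b).
\end{proof}

The second tool extracts a useful direction from coordinates that were measured at different times.

\begin{lemma}\label{lem:dir}
Let $H<\pi/2$, and let $a:[0,H]\to\R^m$ be Lipschitz with $|\dot a|\le|a|$. For any $s_1,\dots,s_m\in(0,H]$:
\[
\sum_i\frac{a_i(0)\,a_i(s_i)}{\sin s_i}\ge\frac{\cot H}{2}\,|a(0)|^2 .
\]
\end{lemma}
\begin{proof}
Let $f=a_i$ and $s=s_i$. Since $s<\pi$, Wirtinger's inequality shows that, for given end values, $\int_0^s(\dot f^2-f^2)$ is minimized by the solution of $\ddot f=-f$. Hence:
\[
\int_0^s(\dot f^2-f^2)\ge\big(f(0)^2+f(s)^2\big)\cot s-\frac{2f(0)f(s)}{\sin s}.
\]
With $\psi(t)=\tan(H-t)$, we have $\dot f^2-f^2=(\dot f-\psi f)^2+\frac{d}{dt}(\psi f^2)$. Therefore:
\[
\int_s^H(\dot f^2-f^2)\ge-f(s)^2\tan(H-s)\ge-f(s)^2\cot s .
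\]
Add the two inequalities and sum over $i$. The left side is nonpositive, and $\cot s_i\ge\cot H$.
\end{proof}

\begin{lemma}\label{lem:rule2}
Let $\tau=0$. Fix $\theta\in(0,\pi/2)$ and positive integers $p,q$ with $2\theta/\pi<p/q<1$. For all large $m$ and $\delta=\theta/m$, there is a probing rule with $r,L$ independent of $m$, $A=O(\sqrt m)$ and $P=O(m^{p/(2q)})$.
\end{lemma}
\begin{proof}
Choose $r$ large and $\eta>0$ small, so that:
\[
H\triangleq\theta(1+2/r)(q/p+\eta)+\eta<\pi/2 .
\]
For a small constant $\vartheta>0$, put $\Lambda=\sqrt m/\vartheta$, $\Gamma=\Lambda^{p/q}$ and $K=2+\vartheta^{-2}\ge\kappa$. Split the coordinates into $G=\lceil m/p\rceil$ groups of size $p$, except possibly one smaller group. Visit the groups cyclically.

\emph{Visits.} Apply the probes of Lemma~\ref{lem:ladder} in turn. If no reading exceeds $K$ in modulus, estimate the coordinates through part (b) of that lemma. At the first reading that does exceed $K$, stop and call the visit \emph{heavy}. In a heavy visit, and always for the smaller group, treat each coordinate separately. Apply $\min\{\Gamma^j,\Lambda\}\be_i$ for $j=1,2,\dots$, until a reading exceeds $K$ in modulus or the amplitude $\Lambda$ has been used. The estimate is the last reading divided by its amplitude.

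A visit has at most $q+pq$ probes, each of norm at most $A=2\Lambda$, and it lasts $O(1/m)$. Let $\alpha$ be the group's part of $a$ when the visit begins. For large $m$, $a(t)^\top w$ is within $1$ of $\alpha^\top w$ throughout the cell of each probe $w$. Hence each reading is within $2$ of $\alpha^\top w$. By Lemma~\ref{lem:ladder}(a) and the stopping rules, (P1) holds with $P=(p+1)(K+2)\Gamma+1$. In all cases the estimates satisfy:
\begin{equation}\label{eq:est}
|\hat\alpha_i-\alpha_i|\le2p\vartheta/\sqrt m+2\vartheta^2|\alpha_i| .
\end{equation}
A heavy visit has $|\alpha|\ge(K-2)/(2\Lambda)=1/(2\vartheta\sqrt m)$.

\emph{Timing.} The duration of $G$ consecutive visits is bounded independently of $m$ and $\vartheta$. By \eqref{eq:osc}, so is the sum of their values $|\alpha|^2$, say by $C_2$. At most $4C_2\vartheta^2m$ of these visits are heavy, and for small $\vartheta$ they need at most $\eta m/2$ extra probes. For large $m$, therefore, $G+1$ consecutive visits last at most $H-\eta$.

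\emph{Direction.} At a time $t\ge2$, the last finished visit to coordinate $i$ began at some $t_i\in[t-H+\eta,t]$. Using its estimate, put $\bar z_i(t)=\hat\alpha_i/\sin(t+\eta-t_i)$. For $t'\in[t,t+\eta]$, apply Lemma~\ref{lem:dir} to $s\mapsto a(\min\{t+\eta-s,t'\})$, with $s_i=t+\eta-t_i\in[\eta,H]$. With exact estimates this would give $a(t')^\top\bar z(t)\ge\frac12\cot H$. By \eqref{eq:est}, the estimation errors change $\bar z$ by at most $(2p\vartheta+2\vartheta^2\sqrt{C_2})/\sin\eta$. For small $\vartheta$ we thus have $a(t')^\top\bar z(t)\ge\frac14\cot H$, and $|\bar z|$ is bounded independently of $m$. This proves (P2).
\end{proof}

\section{Main Result}\label{sec:main}

We now compare these constructions with all controllers. For $\theta<1$, define:
\[
\Sigma(s)\triangleq\tau^2+\eps\Big(m^{s\theta}+\tau\sqrt{m/\log(1/\theta)}\Big).
\]

\begin{theorem}\label{thm:1}
Consider \eqref{eq:sys} under Assumption~\ref{ass}, in normalized units. There are $c,C>0$, depending only on $\kappa$, such that for all $m\ge1$, $\nu\ge0$, $\delta>0$ and $\tau=d\delta$ with $\tau+m\delta\le c$:
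\[
c\,\min\{1,\Sigma(1/24)\}\le\sigma^*\le C\,\Sigma(C).
\]
\end{theorem}

\begin{corollary}\label{cor}
Fix $\kappa$, and take a sequence of problems with $\tau+m\delta\le c$, $\eps\to0$ and $\tau^2=O(\eps)$. The price $\sigma^*/\sigma_0$ is bounded if and only if:
\[
\delta\,m\log m=O(1)\qquad\text{and}\qquad\tau^2m=O\big(\log(1/(m\delta))\big).
\]
\end{corollary}

\begin{theorem}\label{thm:2}
Consider \eqref{eq:sys} under Assumption~\ref{ass}, in normalized units. Fix $\kappa$ and $\theta>0$. Let $\tau=0$, $\delta=\theta/m$, $\nu=O(1/m)$ and $m\to\infty$.
\begin{itemize}
\item If $\theta<\pi/2$, then $\sigma^*=\sigma_0\,m^{\theta/\pi+o(1)}$. In particular, $\sigma^*\to0$.
\item If $\theta>\pi/2$, then $\liminf\sigma^*\ge(\theta-\pi/2)/4$.
\end{itemize}
\end{theorem}

For the lower bounds, we rotate $a$ into a direction that the inputs fail to reveal. Such directions come from a known fact about slabs (see \cite{gluskin}), whose short proof we include. Put:
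\[
\Phi(D,n)\triangleq\frac{D}{8\log(2+8n/D)} .
\]

\begin{lemma}\label{lem:slab}
Given at most $n$ vectors $x_j\in\R^D$ with $|x_j|^2\le\Phi(D,n)$, there is a unit vector $v$ with $|v^\top x_j|\le1$ for all $j$.
\end{lemma}
\begin{proof}
Let $\xi$ be a standard Gaussian vector, and put $t^2=2\log(2+8n/D)$. \v{S}id\'ak's inequality \cite{sidak} states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $|\xi^\top x_j|\le t|x_j|$ holds for all $j$ with probability at least $(1-{\rm e}^{-t^2/2})^n\ge{\rm e}^{-D/4}$. By the Chernoff bound, $|\xi|^2\le D/4$ has probability at most $({\rm e}^{3/4}/4)^{D/2}<{\rm e}^{-D/4}$. Thus some $\xi$ lies in all the slabs and has $|\xi|^2>D/4$. Take $v=\xi/|\xi|$.
\end{proof}

\begin{lemma}\label{lem:low}
Let $m\ge3$, $\tau+\delta\le1$, $\eta>0$ and $n=\lceil\pi/(2\delta)\rceil+\lceil\eta/\delta\rceil$. If a controller attains a margin $\sigma<\eta/4$, then:
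\begin{itemize}
\item[(a)] $n\ge m-1$;
\item[(b)] $1+(16\sigma/\eps)^2\ge\Phi(D,n)^{(m-1-D)/n}$ for all integers $1\le D\le m-2$;
\item[(c)] if $\tau>0$, then $\sigma\ge\eps\tau\sqrt{\Phi(D,n)}/256$ for all integers $1\le D\le m-2-2n\delta/\tau$.
\end{itemize}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:base} gives $\sigma\ge2\nu+\delta^2$. Move the time origin to a sampling instant after $T_0$. Let $X=\be_m^\perp$, and let $\Pi$ be the orthogonal projection onto $X$. Put $\varphi(t)=\min\{\max\{t,0\},\pi/2\}$, and for $v\in X$ define:
\[
a^v(t)=\cos\varphi(t)\,\be_m+\sin\varphi(t)\,v .
\]
This signal is admissible when $|v|=1$. Run the controller with $a^0$, $b=-1/2$ and no noise. This reference run is not admissible, but it defines an input $u$ and a trajectory $h^0$. Set:
\[
U_j=\Pi\int_0^{j\delta}\sin\varphi(t)\,u(t)\,dt,\qquad
\mathcal K_k=\{v\in X\mid|v|\le1,\ |v^\top U_j|\le\eps/16\ \text{for }0\le j\le k\}.
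\]

\emph{Hiding.} Let $v\in X$ be a unit vector with $|v^\top U_j|\le\eps/8$ for $0\le j\le k$. Write $v^\top U_j=\zeta_j-\nu_j$, with $|\zeta_j|\le\delta^2/8$, $|\nu_j|\le\nu$ and $\zeta_0=0$. On each slot $0\le j<k$, add to $b=-1/2$ a symmetric triangular pulse of signed area $\zeta_j-\zeta_{j+1}$. These areas are at most $\delta^2/4$ in modulus, so $b$ remains admissible. By induction, the run with $a^v$, this $b$ and the noise $\nu_j$ has the reference measurements through sample $k$. It therefore has the reference input until time $(k+d+1)\delta$, and:
\begin{equation}\label{eq:hide}
|h(j\delta)-h^0(j\delta)|\le\nu\ \ (j\le k),\qquad h((k+1)\delta)=h^0((k+1)\delta)+v^\top U_{k+1}-\zeta_k .
\end{equation}

\emph{Proof of (a).} Between samples $\lceil\pi/(2\delta)\rceil$ and $n$ we have $a^0=0$, so $h^0$ falls by at least $\eta/2$. If $\mathcal K_n$ contained a unit vector, then \eqref{eq:hide} would give $\sigma\ge\eta/2-2\nu\ge\eta/2-\sigma$, which is excluded. Hence $\mathcal K_n$ contains no unit vector. In particular $U_1,\dots,U_n$ span $X$, which proves (a).

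Call $\mathcal K_k$ \emph{rich} if, for every $w\in X$, it contains a unit vector orthogonal to $w$. The set $\mathcal K_0$ is rich and $\mathcal K_n$ is not. Let $k_*\in\{1,\dots,n\}$ be the first index whose set is not rich.

\emph{Proof of (b).} Let $k<k_*$ and $w\in\mathcal K_k$. Choose a unit vector $v\in\mathcal K_k$ orthogonal to $w$. Both unit vectors $\sqrt{1-|w|^2}\,v\pm w$ can be hidden through sample $k$, and both resulting runs satisfy \eqref{eq:margin}. Subtracting their values in \eqref{eq:hide} gives $2|w^\top U_{k+1}|\le\sigma+\delta^2/4$. Thus:
\begin{equation}\label{eq:threat}
|w^\top U_{k+1}|\le\sigma\qquad\forall w\in\mathcal K_k,\ k<k_* .
\end{equation}
Put $x_j=16U_j/\eps$ and $Q_k=I+\sum_{j\le k}x_jx_j^\top$, as an operator on $X$. The ellipsoid $\{w\mid w^\top Q_kw\le1\}$ lies in $\mathcal K_k$. By \eqref{eq:threat}, for $k<k_*$:
\[
\frac{\det Q_{k+1}}{\det Q_k}=1+x_{k+1}^\top Q_k^{-1}x_{k+1}\le1+(16\sigma/\eps)^2 .
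\]
Let $\lambda$ be the $(D+1)$-th smallest eigenvalue of $Q_{k_*}$. All $m-1$ eigenvalues are at least one, so:
\[
\lambda^{m-1-D}\le\big(1+(16\sigma/\eps)^2\big)^n .
\]
For any $w$, the span of the first $D+1$ eigenvectors contains a $D$-dimensional subspace orthogonal to $w$. The projections of $x_1,\dots,x_{k_*}$ onto that subspace have squared norm at most $\lambda$. If $\lambda\le\Phi(D,n)$, Lemma~\ref{lem:slab} would make $\mathcal K_{k_*}$ rich. Hence $\lambda>\Phi(D,n)$, and (b) follows.

\emph{Proof of (c).} Let $q=\lfloor(d+1)/2\rfloor$, so that $q\ge1$ and $q\delta\ge\tau/2$. Fix $0\le j\le k_*$, and put $i=\max\{j-q,0\}<k_*$. For $t\ge i\delta$, define:
\[
\chi(t)=\tfrac14\min\{t-(j-q)\delta,\ q\delta\}\sin\varphi(t).
\]
Then $\chi(i\delta)=0$, $|\chi|\le1/4$ and $|\dot\chi|\le1/2$. Take unit vectors $v\in\mathcal K_i$ and $w\in X$ with $w\perp v$. Hide $v$ through sample $i$, and continue with $b=-1/2$ and either of the signals:
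\[
a(t)=\sqrt{1-\chi(t)^2}\;a^v(i\delta)\pm\chi(t)\,w .
\]
Both runs are admissible, and both use the reference input until $(i+d+1)\delta\ge(j+q)\delta$. Up to that time their values of $h$ differ by $2w^\top Z(t)$, where $Z(t)=\Pi\int_{i\delta}^t\chi u$. Hence the component of $Z(t)$ orthogonal to $v$ has norm at most $\sigma/2$. Richness of $\mathcal K_i$ provides two orthogonal choices of $v$, so $|Z(t)|\le\sigma$.

For $j\le j'\le j+q$ we have $Z(j'\delta)-Z(j\delta)=\frac14q\delta\,(U_{j'}-U_j)$, and therefore:
\begin{equation}\label{eq:stale}
|U_{j'}-U_j|\le16\sigma/\tau .
\end{equation}
Now let $w\in X$ be arbitrary. Among the indices $1,\dots,k_*$ there are at most $2n\delta/\tau$ multiples of $q$. Hence $X$ has a $D$-dimensional subspace orthogonal to $w$ and to the corresponding vectors $U_q,U_{2q},\dots$. By \eqref{eq:stale} and $U_0=0$, the projections of $x_1,\dots,x_{k_*}$ onto it have norm at most $256\sigma/(\eps\tau)$. If (c) failed, Lemma~\ref{lem:slab} would again make $\mathcal K_{k_*}$ rich.
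\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1} and Corollary~\ref{cor}]
For small $c$, the rule of Lemma~\ref{lem:rule1} has $P=O(\sqrt m)$, so $\delta P=O(\theta)$. Lemma~\ref{lem:dob} then gives the upper bound.

For the lower bound, it suffices to consider an attained margin $\sigma<1/4$. Lemma~\ref{lem:base} gives $\sigma\ge\tau^2+\eps$, which settles $m\le3$. For $m\ge4$, apply Lemma~\ref{lem:low} with $\eta=1$ and $D=\lfloor m/2\rfloor$. Then $n\le3/\delta$ and $(m-1-D)/n\ge\theta/12$. Also $\Phi(D,n)\ge c_1m/\log(1/\theta)$ with an absolute constant $c_1>0$. Part (b) yields:
\[
257\,(\sigma/\eps)^2\ge\big(c_1m/\log(1/\theta)\big)^{\theta/12},
\]
an inequality that holds trivially if its base is below one. The factor $(c_1/\log(1/\theta))^{\theta/12}$ is bounded away from zero for small $\theta$. Hence $\sigma$ is at least a constant times $\eps m^{\theta/24}$.

If $\tau\sqrt m<24$, the remaining term of $\Sigma$ is $O(\eps)$. Otherwise $m\ge576$ and $2n\delta/\tau\le\sqrt m/4$. Part (c) then applies with the same $D$, and it bounds that term by a constant times $\sigma$.

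In the corollary, $\sigma_0$ has order $\eps$ and tends to zero. By the theorem, the price is bounded exactly when $\theta\log m$ and $\tau\sqrt{m/\log(1/\theta)}$ are both bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Here $\eps\le\sigma_0\le2\eps=O(1/m)$. Let $\theta<\pi/2$. Lemmas~\ref{lem:dob} and~\ref{lem:rule2} give $\sigma^*=O(\eps m^{p/(2q)})$, and $p/(2q)$ can be taken arbitrarily close to $\theta/\pi$.

Conversely, fix a small $\eta>0$ and take $D=\lfloor\eta m\rfloor$. Then $\Phi(D,n)$ has order $m$, and $(m-1-D)/n\to(1-\eta)\theta/(\pi/2+\eta)$. By Lemma~\ref{lem:low}(b):
\[
\sigma^*\ge\min\big\{\eta/4,\ \eps\,m^{(1-\eta)\theta/(\pi+2\eta)-o(1)}\big\}.
\]
The second entry tends to zero, so it is the minimum for large $m$. Letting $\eta\to0$ proves the first statement.

If $\theta>\pi/2$ and $0<\eta<\theta-\pi/2$, then $n<m-1$ for large $m$. Lemma~\ref{lem:low}(a) gives $\sigma^*\ge\eta/4$, which proves the second statement.
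\end{proof}

\begin{remark}
By duality, \eqref{eq:threat} says that $x_{k+1}$ is a combination of a unit vector and $x_1,\dots,x_k$, of cost at most $16\sigma/\eps$. On the reference run, every controller therefore acts as a linear circuit whose coefficients are bounded in terms of its margin. Morgenstern \cite{morgenstern} bounded the growth of determinants in such circuits to show that the Fourier transform of size $m$ needs order $m\log m$ gates. The same mechanism produces the sampling rate in Corollary~\ref{cor}. The recursion for $\det Q_k$ is also familiar from linear bandits \cite{abbasi}.
\end{remark}

\begin{example}
For the vehicle of Example~\ref{ex:1}, $m=2$ and the price is bounded. In original units, the least margin has order $\nu+\omega B(\tau+\delta)^2$ whenever $\omega(\tau+\delta)$ is small. Up to a constant factor, the vehicle can stay as close to the wall as it could with a known fixed heading. With many inputs, the price depends strongly on the sampling rate. Under the hypotheses of Theorem~\ref{thm:2}, the rates $4\omega m/\pi$ and $8\omega m/\pi$ give the prices $m^{1/4+o(1)}$ and $m^{1/8+o(1)}$.
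\end{example}

\section{Discussion}\label{sec:disc}

As in \cite{alan}, Assumption~\ref{ass} concerns signals along the closed loop. When $a$ and $b$ depend on the state, their rates depend on the input, so the assumption could be circular. For small noise it can be checked in advance. Suppose that $\nu\le B\delta/\sqrt m$ in original units. The controller of Theorem~\ref{thm:1} has $A+P=O(\sqrt m)$, so Lemma~\ref{lem:dob} gives:
\[
|u|\le CB/a_{\min},\qquad0\le h\le CB/\omega,
\]
with $C$ depending only on $\kappa$. The input bound does not involve $\omega$.

Now suppose that, on a layer $\{x\mid|h(x)|\le\bar h\}$, the magnitude bounds of Assumption~\ref{ass} hold, $f$ and $g$ are bounded, and $L_fh$ and $L_gh$ are Lipschitz in $(x,t)$. The input bound then yields a rate $\omega$ that is valid on the layer. Enlarge it until $CB/\omega<\bar h$. If $\omega(\tau+m\delta)\le c$, a solution that starts at the level $h_0$ cannot leave the layer. Indeed, freezing $a$ and $b$ at a first exit time would give admissible signals that violate the displayed bounds.

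The results have several limits. The constants are not optimized, and we have not tested the controllers numerically. The two sides of Theorem~\ref{thm:1} have different constants in the exponent, and Theorem~\ref{thm:2} closes this gap only without delay. We do not determine the order of the margin for $\theta\ge\pi/2$. The lower bounds concern worst-case guarantees, so they do not cover randomized controllers that may fail with small probability. Finally, the margin measures distance to the boundary and does not penalize the probing effort.

\section{Conclusions}\label{sec:conc}

For one barrier of relative degree one with unconstrained inputs, a scalar disturbance observer can enforce safety without knowing the input direction, provided that the sampling period and delay are short enough. We bounded the resulting margin and proved lower bounds for all deterministic causal controllers. When small margins are set by noise or sampling, a bounded price requires a sampling rate of order at least $\omega m\log m$. Together with an explicit condition on the delay, this rate also suffices. Without delay and with small noise, the price at a fixed $\theta=\omega\delta m<\pi/2$ grows as $m^{\theta/\pi+o(1)}$. Several simultaneous barriers, higher relative degree and prescribed input bounds remain open.

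\end{document}
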